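\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PR}{\mathrm{PR}^0}
\newcommand{\Res}{\mathrm{Res}_0}
\newcommand{\fix}{\mathit{fix}}
\newcommand{\scan}{\mathit{scan}}

\begin{document}

\title{Repeated Sensing and the Length of Plan Verification Proofs under 0-Approximation Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensing a known fluent changes nothing under the 0-approximation semantics of $\mathcal A_K$. We show that it can nevertheless shorten derivations in the proof system of Zhao and Shen exponentially, however often the fluent has already been sensed. For all $k,w\ge1$ we construct a domain of size $O(k^3w^4)$ whose goal is achieved by one scan of the observable fluents and one further action. With $k+1$ scans this plan has a derivation of polynomial length. Every plan that senses each fluent at most $k$ times on each syntactic branch needs length $(4/3)^w$. The underlying theorem is that resolution with at most $k$ resolutions per variable on each path is exponentially weaker than resolution with $k+1$. For each fixed $k$ we also prove this separation for clauses of width seven.
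\end{abstract}

\section{Introduction}

An agent with incomplete knowledge needs plans that contain sensing actions. Son and Baral \cite{sb} introduced the language $\mathcal A_K$ for such plans, together with a three-valued semantics called the 0-approximation. For this semantics Zhao and Shen \cite{zs} gave a sound and complete Hoare-style system $\PR_D$. They proposed that an agent use it to generate plans, by storing short proofs and assembling them later. For such an agent it matters which plans have short proofs.

Suppose, for example, that a machine has switches $x_1,\ldots,x_n$ in unknown positions. A repair action $\fix$ is known to succeed once the agent knows that some pattern from a given list is present, and every setting of the switches contains such a pattern. Let $\scan$ sense all the switches in order. Then the plans
$$\scan;\fix\qquad\quad \scan;\scan;\fix\qquad\quad \scan;\scan;\scan;\fix\qquad\cdots$$
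are all correct, and they have the same transition function. Their proofs can differ, however. A short derivation must drop literals so that different cases can share a triple, and it can recover a dropped switch only where the plan senses that switch again. We therefore ask: \emph{how many times must a plan look at the same fluent in order to have a short proof?}

We prove that every number is the exact threshold for some domain. For each $k$ there are domains in which $k+1$ scans allow a polynomial derivation, while every plan that senses each fluent at most $k$ times per branch needs an exponential one. The lower bound allows plans of any size that choose their sensing actions adaptively. Branches are taken in the text of the plan, whether or not an execution follows them.

In these domains, derivations for plans with $k$ looks correspond to \emph{read-$k$} resolution refutations, in which no path resolves on a variable more than $k$ times. Read-once resolution is regular resolution. It was separated from general resolution by Goerdt \cite{go}, and exponentially by Alekhnovich et al.\ \cite{ajpu}, with improvements in \cite{ur,vejn}. The guarded formulas of \cite{ajpu} already separate one read from two. For large $k$, lower bounds follow from size--depth trade-offs \cite{fpr,dr,gmrs}, since a read-$k$ refutation has depth at most $kn$. For instance, \cite{gmrs} gives 3-CNFs that have refutations of size $n^{O(\log n)}$ but need size $\exp(n^{\Omega(1)})$ in polynomial depth. These results leave a gap between the number of reads that fails and the number that suffices. To our knowledge, consecutive levels have not been separated for $k\ge2$.

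Theorem \ref{main} separates all consecutive levels, even when $k$ grows as a small power of the formula size. Its short refutations make $k+1$ passes in one fixed variable order. Its formulas have wide clauses. Theorem \ref{narrow} gives the separation with clauses of width seven, at the price of a size that is polynomial only for fixed $k$.

Section 2 recalls the proof system, relates it to resolution, and reduces length bounds to a bound on memory. Section 3 proves the two separations. Section 4 discusses related work and the limits of the results.

\section{The Proof System and Resolution}

\subsection{Plans and Derivations}

An a-state is a consistent set of fluent literals. A non-sensing action $a$ takes $X$ to an a-state $\Res(a,X)$. A sensing action $a$ determines a set $K(a)$ of fluents. Its \emph{outcomes} in $X$ are the consistent sets $X\cup X'$ where $X'$ assigns exactly the fluents of $K(a)$.

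Plans are built from actions and the empty plan $[\ ]$ by composition and by the construct {\bf case} $\varphi_1\to c_1.\ \cdots\ \varphi_l\to c_l.$ {\bf endcase}, whose guards are mutually exclusive conjunctions of literals. As in \cite{zs}, composition is treated as associative with unit $[\ ]$. A triple $\{X\}c\{Y\}$ is valid if $c$ is executable in $X$ and every resulting a-state contains $Y$.

All our actions will be executable everywhere. For such a domain $D$, the system $\PR_D$ of \cite{zs} reads as follows.
\begin{description}
\item[Axiom 1.] $\{X\}[\ ]\{X\}$.
\item[Axiom 2.] $\{X\}a\{\Res(a,X)\}$ for a non-sensing action $a$.
\item[Rule 3.] For a sensing action $a$, infer $\{X\}a;c\{Y\}$ from the triples $\{Z\}c\{Y\}$ for all outcomes $Z$ of $a$ in $X$.
\item[Rule 4.] For a case plan $c$ with $\varphi_i\subseteq X$, infer $\{X\}c;c'\{Y\}$ from $\{X\}c_i;c'\{Y\}$.
\item[Rule 5.] Infer $\{X\}c_1;c_2\{Y\}$ from $\{X\}c_1\{Y'\}$ and $\{Y'\}c_2\{Y\}$.
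\item[Rule 6.] Infer $\{X\}c\{Y\}$ from $\{X'\}c\{Y'\}$ if $X'\subseteq X$ and $Y\subseteq Y'$.
\end{description}
A derivation is a sequence of triples, each an axiom or inferred from earlier ones. Its \emph{length} is the number of triples.

The \emph{size} of a CNF formula is its number of literal occurrences. A set of literals \emph{falsifies} a clause if it contains the negation of each of its literals. We write $[n]=\{1,\ldots,n\}$.

\begin{definition}
Let $F$ be a CNF with ordered variables $x_1,\ldots,x_n$. The domain $D_F$ has these variables and one more symbol $g$ as fluents. It consists of the propositions
$$s_x\ \textbf{determines}\ x,\qquad\qquad \fix\ \textbf{causes}\ g\ \textbf{if}\ \neg p_1,\ldots,\neg p_l$$
for each variable $x$ and each clause $p_1\vee\cdots\vee p_l$ of $F$, and of propositions making all actions unconditionally executable. Put $\scan:=s_{x_1};\cdots;s_{x_n}$. The plan $\pi_k$ consists of $k$ copies of $\scan$ followed by $\fix$.
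\end{definition}

Write $X^\circ:=X\setminus\{g,\neg g\}$. We need two facts about $\Res$, both immediate from its definition \cite{sb,zs}. First, $\Res(\fix,X)^\circ=X^\circ$. Second, $g\in\Res(\fix,X)$ if and only if $g\in X$ or $X$ falsifies a clause of $F$. The plans $\pi_1,\pi_2,\ldots$ have the same transition function, and $\{\emptyset\}\pi_k\{g\}$ is valid exactly when $F$ is unsatisfiable.

\begin{definition}
The \emph{branches} of a plan over $D_F$ are words of variables. The only branch of $[\ ]$ and of $\fix$ is the empty word, and the only branch of $s_x$ is $x$. A branch of $c_1;c_2$ is a branch of $c_1$ followed by a branch of $c_2$. A branch of a case plan is a branch of one of its alternatives. A plan is \emph{$k$-look} if no branch contains a variable more than $k$ times.
\end{definition}

\subsection{Refutations}

We describe resolution from the top down, as in \cite{pu,ad}.

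\begin{definition}
A \emph{refutation} of $F$ is a finite rooted acyclic graph in which each node carries a consistent set of literals, its \emph{cube}. The root has the empty cube. A node with cube $\rho$ is of one of three kinds.
\begin{itemize}
\item It is a leaf, and $\rho$ falsifies a clause of $F$.
\item It has one child, whose cube is contained in $\rho$.
\item It \emph{queries} a variable $x$ unassigned in $\rho$. Its two edges, the answers true and false, lead to cubes contained in $\rho\cup\{x\}$ and $\rho\cup\{\neg x\}$ respectively.
\end{itemize}
The \emph{query word} of a path lists the variables queried along it. A refutation is \emph{read-$k$} if no query word contains a variable more than $k$ times. It is \emph{$k$-pass} if every query word is a subsequence of $(x_1\cdots x_n)^k$.
\end{definition}

Negating the cubes gives resolution with weakening, and the queried variables are those resolved on. A $k$-pass refutation is read-$k$.

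\begin{lemma}\label{down}
If $\{\emptyset\}c\{g\}$ has a derivation of length $S$ over $D_F$, then $F$ has a refutation with at most $S$ nodes in which every query word is a subsequence of a branch of $c$.
\end{lemma}

\begin{proof}
Every derivable triple $\{X\}d\{Y\}$ satisfies $Y^\circ\subseteq X^\circ$. This follows by induction on the derivation. The only step that is not immediate is Rule 3 with two premises, where $Y^\circ\subseteq(X^\circ\cup\{x\})\cap(X^\circ\cup\{\neg x\})=X^\circ$.

Call a line $\{X\}d\{Y\}$ of the given derivation \emph{essential} if $g\in Y\setminus X$. Make each essential line a node with cube $X^\circ$, and choose its children as follows.
\begin{enumerate}
\item An instance of Axiom 1 is never essential. In an essential instance of Axiom 2, $X^\circ$ falsifies a clause, so the node is a leaf.
\item For Rule 3 with action $s_x$, all premises are essential. If there are two, the node queries $x$. Otherwise the single premise is its child.
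\item For Rules 4 and 6, the premise is essential and is the child.
\item For Rule 5, the child is the first premise if $g\in Y'$. Otherwise it is the second premise, which is then essential and has cube $(Y')^\circ\subseteq X^\circ$.
\end{enumerate}
Keep the nodes reachable from $\{\emptyset\}c\{g\}$. Induction over the same four cases shows that the query word of a path starting at $\{X\}d\{Y\}$ is a subsequence of a branch of $d$.
\end{proof}

\begin{lemma}\label{up}
Suppose $F$ has a refutation with $S$ nodes.
\begin{enumerate}
\item[(a)] If it is read-$k$, then $\{\emptyset\}c\{g\}$ has a derivation of length at most $5S$ for some $k$-look plan $c$.
\item[(b)] If it is $k$-pass, then $\{\emptyset\}\pi_k\{g\}$ has a derivation of length at most $3S(kn+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each node, with cube $\rho$, we derive a triple $\{\rho\}c\{g\}$. A leaf gets the plan $\fix$, by Axiom 2 and Rule 6. A node with one child gets the plan of that child, by Rule 6. A node querying $x$ whose children have plans $c',c''$ gets the plan $s_x;$ {\bf case} $x\to c'.\ \neg x\to c''.$ {\bf endcase}. This takes Rule 6 twice, Rule 4 twice and Rule 3 once. The branches of the plan at the root are query words.

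(b) For a suffix $U$ of $(x_1\cdots x_n)^k$, let $d_U$ be the plan that senses the letters of $U$ and then performs $\fix$. A node $\nu$ \emph{fits} $U$ if the query word of every path from $\nu$ is a subsequence of $U$. For each such pair we derive $\{\rho\}d_U\{g\}$, where $\rho$ is the cube of $\nu$. We use induction on $|U|$ and then on the height of $\nu$.

If $\nu$ has one child, apply Rule 6. Otherwise, if $U$ is empty, then $\nu$ is a leaf, and we apply Axiom 2 and Rule 6. Now let $U=xU'$. If $\nu$ queries $x$, both children fit $U'$. If not, $\nu$ itself fits $U'$. In either case at most two uses of Rule 6 give the premises of Rule 3. Each pair thus costs at most three lines, and the root fits the whole word.
\end{proof}

So the shortest derivation for a $k$-look plan and the smallest read-$k$ refutation have the same size up to a factor of five.

\subsection{Blocks}

Suppose the variables of $F$ are partitioned into \emph{blocks}, each an interval of the variable order. A cube or clause \emph{touches} a block if it mentions one of its variables. The \emph{memory} of a refutation is the largest number of blocks touched by one cube. The following construction turns memory into length. It is a block form of the standard argument by substitution and random restriction; see \cite{drr,bn}.

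\begin{definition}
The formula $F^*$ has, in place of each block $B$, a selector variable $\sigma_B$ and two copies $B^0,B^1$ of $B$, in this order. Let $C$ be a clause of $F$ touching $B_1,\ldots,B_q$. For each $b\in\{0,1\}^q$, $F^*$ has the clause
$$(\sigma_{B_1}\ne b_1)\vee\cdots\vee(\sigma_{B_q}\ne b_q)\vee C^b,$$
where $C^b$ is $C$ written in the copies $B_1^{b_1},\ldots,B_q^{b_q}$.
\end{definition}

Call a refutation \emph{$k$-tidy} if each path splits into at most $k$ stretches with two properties. The variables queried in a stretch strictly increase. Between two queries to one block in the same stretch, every cube touches that block.

\begin{lemma}\label{lift}\
\begin{enumerate}
\item[(a)] If $F$ has a $k$-tidy refutation with $S$ nodes and memory $q$, then $F^*$ has a $k$-pass refutation with at most $3\cdot2^qS$ nodes.
\item[(b)] If $F^*$ has a refutation $R$ with fewer than $(4/3)^w$ nodes, then $F$ has a refutation of memory at most $w$. After each block is identified with one of its copies, every query word of this refutation is a subsequence of a query word of $R$.
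\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take one node for each original node and each assignment to the selectors of the blocks it touches. Its cube consists of that assignment and the original cube written in the selected copies. A query to a touched block goes to the selected copy. A query to an untouched block $B$ is preceded by a query of $\sigma_B$, which costs two further nodes. A selector is dropped when its block ceases to be touched. Leaves falsify clauses of $F^*$. Within a stretch, only the first query to $B$ can be preceded by $\sigma_B$, and all queries to $B$ use the same copy. Hence each stretch remains increasing.

(b) Choose a partial assignment $\tau$ independently for each block $B$, by giving uniform random values to $\sigma_B$ and to all variables of the unselected copy. A literal over $B^0\cup B^1$ contradicts $\tau$ with probability $1/4$. So a cube with such literals for more than $w$ blocks is consistent with $\tau$ with probability at most $(3/4)^w$. By the union bound we can fix $\tau$ contradicting all such cubes of $R$.

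Answer all queries to variables of $\tau$ according to $\tau$, and keep the nodes that remain reachable. Their cubes are consistent with $\tau$. Delete the literals of $\tau$ from them, and identify each block with its selected copy. Each cube now touches at most $w$ blocks. A remaining leaf falsified a clause of $F^*$ whose vector $b$ agrees with $\tau$, so it now falsifies a clause of $F$.
\end{proof}

\section{A Hierarchy of Repeated Sensing}

Both lower bounds below construct a walk from the root of a refutation by answering its queries. We repeatedly use one observation: each literal of the current cube was given as an answer at an earlier node and has belonged to every cube since.

\subsection{The Separation for Arbitrary $k$}

Fix $k,w\ge1$. Put $m:=2(k+1)w$ and $T:=(k+1)m$, and let $j(u)\in[m]$ be congruent to $u$ modulo $m$. The formula $H_{k,w}$ has the following clauses, for $j,s\in[m]$, $u\in[T]$ and $i,i'\in[w+1]$:
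\begin{gather}
a_{1,1},\label{c1}\\
y_{j,1}\vee\cdots\vee y_{j,m},\label{c2}\\
\neg a_{u,i}\vee\neg y_{j(u),s}\vee e_{u,i,s,1}\vee\cdots\vee e_{u,i,s,w+1},\label{c3}\\
\neg e_{u,i,s,i'}\vee a_{u+1,i'},\label{c4}\\
\neg a_{T+1,i}.\label{c5}
\end{gather}
Its size is $O(Tmw^2)=O(k^3w^4)$. The blocks are $Y_j:=\{y_{j,s}\mid s\in[m]\}$, $E_{u,i,s}:=\{e_{u,i,s,i'}\mid i'\in[w+1]\}$, and one singleton for each $a$-variable. The order begins with the variables $a_{1,i}$. Then, for $j=1,\ldots,m$ in turn, it lists $Y_j$, the blocks $E_{u,i,s}$ with $j(u)=j$, and the variables $a_{u+1,i}$ with $j(u)=j$. Each block is ordered by its last index.

Read $a_{u,i}$ as ``place $i$ on level $u$ is reached''. The block $Y_{j(u)}$ opens a door $s$, and an open door leads from a reached place to the next level. The levels run through $Y_1,\ldots,Y_m$ exactly $k+1$ times. A refutation can rule out a door by reading $Y_j$, or by finding in $E_{u,i,s}$ that the door leads nowhere. The second method costs one block of memory per door. This forces a refutation of small memory to read most of $Y_j$ in each of the $k+1$ cycles.

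\subsubsection{Upper Bound}

\begin{lemma}\label{Hup}
$H_{k,w}$ has a $(k+1)$-tidy refutation of memory at most $3$ with $O(k^3w^4)$ nodes.
\end{lemma}

\begin{proof}
Query $a_{1,1}$. The answer false falsifies (\ref{c1}). From the cube $\{a_{u,i}\}$ with $u\le T$, continue as follows.
\begin{enumerate}
\item Query $Y_{j(u)}$ in order, keeping the negative answers. If all are negative, (\ref{c2}) is falsified. At the first positive answer, pass to the cube $\{a_{u,i},y_{j(u),s}\}$.
\item Query $E_{u,i,s}$ in the same way. If all answers are negative, (\ref{c3}) is falsified. At the first positive answer, pass to $\{e_{u,i,s,i'}\}$.
\item Query $a_{u+1,i'}$. Either (\ref{c4}) is falsified, or we pass to $\{a_{u+1,i'}\}$.
\end{enumerate}
The cubes $\{a_{T+1,i}\}$ falsify (\ref{c5}). There are $O(mw)$ nodes for each pair $(u,i)$. For $r=0,\ldots,k$, the steps with $rm<u\le(r+1)m$ form one stretch, and the initial query belongs to the first.
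\end{proof}

\subsubsection{Lower Bound}

\begin{lemma}\label{Hlow}
Every refutation of $H_{k,w}$ of memory at most $w$ has a path on which at least $(k+1)^2w^2$ variables are each queried at least $k+1$ times.
\end{lemma}

\begin{proof}
\emph{The walk.} We maintain a level $t$, indices $i_1,\ldots,i_t$, and for some blocks $Y_j$ a \emph{mark} in $[m]$. At the root we choose $t=1$ and $i_1=1$, and no block is marked. On arriving at a node with cube $\rho$, we make three updates in order.
\begin{description}
\item[U1.] Erase the mark of every $Y_j$ that $\rho$ does not touch.
\item[U2.] If $Y_j$ is unmarked and exactly $w$ of its variables are unassigned, mark it with an $s$ such that $y_{j,s}$ is unassigned and $\rho$ touches no block $E_{u,i,s}$, for any $u,i$.
\item[U3.] While $t\le T$ and $Y_{j(t)}$ is marked, choose $i_{t+1}$ so that $\rho$ touches neither $\{a_{t+1,i_{t+1}}\}$ nor any block $E_{t+1,i_{t+1},s}$, and increase $t$ by one.
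\end{description}
In U2 the cube touches $Y_j$, hence at most $w-1$ other blocks, so one of the $w$ candidates is available. In U3 each touched block excludes at most one of the $w+1$ candidates.

If now $t=T+1$, we stop. Otherwise $Y_{j(t)}$ is unmarked, and we move to a child. Queries are answered by these rules:
\begin{itemize}
\item $y_{j,s}$ is true if and only if $Y_j$ has the mark $s$;
\item $a_{u,i}$ is true if and only if $u\le t$ and $i=i_u$;
\item $e_{u,i,s,i'}$ is true if and only if $u<t$, $i=i_u$ and $i'=i_{u+1}$.
\end{itemize}

\emph{The walk reaches level $T+1$.} Since the graph is finite and acyclic, it suffices to show that $\rho$ falsifies no clause when $t\le T$ after the updates. For (\ref{c1}) and (\ref{c5}) this is clear from the rules.

Consider (\ref{c2}). A block $Y_j$ has $m>w$ unassigned variables at the root and whenever its mark is erased. Each edge assigns at most one new variable. By U2, an unmarked block therefore has more than $w$ unassigned variables. If $Y_j$ has the mark $s$, then $y_{j,s}$ was unassigned when the mark was set and has not been answered false since. In both cases (\ref{c2}) is not falsified.

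Consider (\ref{c4}). If $e_{u,i,s,i'}\in\rho$, then $u<t$ and $i'=i_{u+1}$. The variable $a_{u+1,i'}$ was unassigned when $i_{u+1}$ was chosen and has not been answered false since.

Finally, suppose $\rho$ falsifies (\ref{c3}) for $u,i,s$. From $a_{u,i}\in\rho$ we get $u\le t$ and $i=i_u$. The block $Y_{j(u)}$ has been touched ever since $y_{j(u),s}$ was last answered true, so it still has the mark $s$. As $Y_{j(t)}$ is unmarked, $u<t$. Put $e:=e_{u,i_u,s,i_{u+1}}$. Then $\neg e\in\rho$. Let $\nu$ be the node at which this answer was last given.

The block $E_{u,i_u,s}$ was untouched when $i_u$ was chosen, so that choice was made no later than $\nu$. Hence the level after the updates at $\nu$ was at least $u$. Since $e$ was answered false, it was exactly $u$, and so $Y_{j(u)}$ was then unmarked. Its present mark was therefore set after $\nu$, at a cube containing $\neg e$. That cube touches $E_{u,i_u,s}$, so U2 did not choose $s$. This is a contradiction.

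\emph{Counting the queries.} Let $\nu_0$ be the root. For $u\in[T]$, let $\nu_u$ be the node at which the level passes from $u$ to $u+1$. These nodes occur in order, possibly with repetitions, and $Y_{j(u)}$ is marked at $\nu_u$. The cubes at $\nu_0,\nu_m,\ldots,\nu_{km}$ together touch at most $kw\le m/2$ blocks. So at least $m/2$ blocks $Y_j$ are touched by none of them.

Fix such a block and let $0\le r\le k$. The block is unmarked at $\nu_{rm}$ and marked at $\nu_{rm+j}$. Thus U2 marks it at some node $\mu_r$ strictly after $\nu_{rm}$ and no later than $\nu_{(r+1)m}$. Exactly $w$ of its variables are unassigned at $\mu_r$. Hence at least $m-(k+1)w=m/2$ of them are assigned at all of $\mu_0,\ldots,\mu_k$. Each of these is queried between $\nu_{rm}$ and $\mu_r$ for every $r$, and these $k+1$ parts of the walk share no edge. In total we obtain $m^2/4=(k+1)^2w^2$ variables.
\end{proof}

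\begin{theorem}[Hierarchy Theorem]\label{main}
For all $k,w\ge1$, the CNF $F=H_{k,w}^*$ has size $O(k^3w^4)$ and satisfies the following, with absolute implied constants.
\begin{enumerate}
\item $F$ has a $(k+1)$-pass refutation with $O(k^3w^4)$ nodes. Every read-$k$ refutation of $F$ has at least $(4/3)^w$ nodes.
\item Over $D_F$, the triple $\{\emptyset\}\pi_1\{g\}$ is valid, and $\{\emptyset\}\pi_{k+1}\{g\}$ has a derivation of length $O(k^7w^8)$.
\item If $\{\emptyset\}c\{g\}$ has a derivation over $D_F$ of length less than $(4/3)^w$, then some branch of $c$ contains at least $(k+1)^2w^2$ variables more than $k$ times each. In particular, $c$ is not $k$-look.
\end{enumerate}
\end{theorem}

\begin{proof}
Each clause of $H_{k,w}$ touches at most three blocks, which gives the size of $F$. Lemmas \ref{Hup} and \ref{lift}(a) give the $(k+1)$-pass refutation. So $F$ is unsatisfiable, and Lemma \ref{up}(b) completes item 2. By Lemmas \ref{lift}(b) and \ref{Hlow}, every refutation of $F$ with fewer than $(4/3)^w$ nodes has a path that queries $(k+1)^2w^2$ variables more than $k$ times each. This completes item 1, and item 3 follows by Lemma \ref{down}.
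\end{proof}

\begin{remark}
With $L=k^3w^4$, the lower bound is $\exp(\Omega((L/k^3)^{1/4}))$. It remains $\exp(L^{\Omega(1)})$ for $k\le L^{1/3-\varepsilon}$, for every fixed $\varepsilon>0$.
\end{remark}

\subsection{The Separation for Bounded Preconditions}

The preceding proof depends on the wide clauses (\ref{c2}). We now give a second construction, in which every effect proposition has at most seven preconditions.

Fix $k,w\ge1$, and put
$$d:=(w+1)(2w+1),\qquad N:=(2d)^{k+1},\qquad V:=(k+1)N+1.$$
The \emph{vertices} are $0,\ldots,V-1$. For $r\in[k+1]$ and $i\in[N]$, the vertex $v=(r-1)N+i$ has \emph{round} $r$ and \emph{colour} $\chi(v):=i$. Vertex $0$ has round $0$ and colour $0$. The variables are $y_1,\ldots,y_N$ and $q_{u,v}$ for $0\le u<v\le V$. The symbol $y_0$ stands for the constant true and is omitted from cubes. The formula $G_{k,w}$ has the clauses
\begin{align}
&q_{0,1},\label{c6}\\
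&y_{\chi(u)}\wedge q_{u,v}\wedge\neg q_{u,v+1}\to y_{\chi(v)}&&(u<v<V,\ \chi(u)\ne\chi(v)),\label{c7}\\
&y_{\chi(u)}\wedge q_{u,v}\wedge\neg q_{u,v+1}\to q_{v,v+1}&&(u<v<V),\label{c8}\\
&\neg y_{\chi(u)}\vee\neg q_{u,V}&&(u<V).\label{c9}
\end{align}
Read $q_{u,v}$ as ``$u$ has a successor, and it is at least $v$''. The blocks are the singletons $\{y_i\}$ and the sets $Q_u:=\{q_{u,v}\mid u<v\le V\}$, ordered by $v$. The variable order begins with $Q_0$. Then, for $i=1,\ldots,N$ in turn, it lists $y_i$ and the blocks $Q_u$ with $\chi(u)=i$.

\subsubsection{Upper Bound}

\begin{lemma}\label{Gup}
$G_{k,w}$ has a $(k+1)$-tidy refutation of memory at most $4$ with $O(V^2)$ nodes.
\end{lemma}

\begin{proof}
Query $q_{0,1}$. The answer false falsifies (\ref{c6}). Now consider a cube $\{y_{\chi(u)},q_{u,v}\}$. If $v=V$, it falsifies (\ref{c9}). Otherwise query $q_{u,v+1}$. If the answer is true, pass to $\{y_{\chi(u)},q_{u,v+1}\}$. If it is false, query $y_{\chi(v)}$ unless $\chi(u)=\chi(v)$, and then $q_{v,v+1}$, keeping all literals. A negative answer falsifies (\ref{c7}) or (\ref{c8}). If there is none, pass to $\{y_{\chi(v)},q_{v,v+1}\}$.

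The queries to $y_{\chi(v)}$ and $Q_v$ for the visited vertices $v$ of one round form a stretch. Those to $Q_0$ belong to the first stretch.
\end{proof}

\subsubsection{Lower Bound}

A refutation of small memory can skip many colours, but it must query one at bounded intervals. In each round we confine the walk to colours that were queried in all earlier rounds.

\begin{lemma}\label{Glow}
No refutation of $G_{k,w}$ of memory at most $w$ is read-$k$.
\end{lemma}

\begin{proof}
\emph{The walk.} For each block $Q_u$ touched by the current cube $\rho$, we keep a complete assignment of $Q_u$ that agrees with $\rho$. It is either \emph{null}, meaning all false, or an \emph{arrow} $u\to v$ with $u<v<V$, meaning that $q_{u,v'}$ is true exactly for $v'\le v$. We call $v$ the \emph{head} of the arrow. The assignment is discarded when the block ceases to be touched. So there are at most $w$ arrows at any node.

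The \emph{live} vertices and colours are generated by four rules:
\begin{itemize}
\item vertex $0$ is live;
\item colour $i$ is live if $y_i\in\rho$;
\item the colour of a live vertex is live;
\item if $u\to v$ is an arrow and $\chi(u)$ is live, then $v$ is live.
\end{itemize}
A colour $i$ is \emph{in use} if $y_i$ is assigned, or some $Q_u$ with $\chi(u)=i$ is touched, or the head of some arrow has colour $i$. At most $2w$ colours are in use.

We answer $y_i$ true if and only if $i$ is live. Queries to $Q_u$ are answered from its assignment. If $Q_u$ is untouched, we first choose that assignment. It is null if $u$ is not live. Otherwise it is an arrow $u\to v$, specified below, with $\chi(v)$ not in use.

These rules preserve the following invariant: \emph{no live colour $i$ has $\neg y_i\in\rho$, and no live vertex has a null block.} Indeed, negative answers for colours and null assignments are given only to objects that are not live. The live sets grow only when a new arrow $u\to v$ is drawn. Since $\chi(v)$ was not in use, only $v$ and $\chi(v)$ become live, and neither $Q_v$ nor $\{y_{\chi(v)}\}$ is touched.

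By the invariant, (\ref{c6}) is not falsified. If $\rho$ contains the premises of (\ref{c7}) or (\ref{c8}), then $u\to v$ is an arrow and $v$ is live, so the conclusion is not false in $\rho$. The variables $q_{u,V}$ are never true, which covers (\ref{c9}). Thus the walk reaches no leaf as long as the required arrows can be drawn.

\emph{The stages.} Put $n_r:=(2d)^{k+2-r}$. We divide the walk into stages $r=1,\ldots,k+1$. At the start of stage $r$, all heads lie in rounds below $r$, and we have a set $S_r$ of $n_r$ colours whose variables were queried in every earlier stage. We begin with $S_1=[N]$.

Let $v_1<\cdots<v_\ell$ be the vertices of round $r$ whose colours lie in $S_r$ and are not in use at the start of the stage. Call these vertices and their colours \emph{listed}. We have
$$\ell\ge n_r-2w\ge d\,n_{r+1}.$$
Give $v_p$ the \emph{rank} $p$, and give all other vertices rank $0$. During the stage, a new arrow from $u$ goes to the first listed vertex of greater rank whose colour is not in use. Every live vertex is listed or lies in an earlier round, so this head is greater than $u$. Every arrow raises the rank by at most $2w+1$, since arrows left from earlier stages have heads of rank $0$. Those heads also have unlisted colours. Consequently,
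\begin{equation}\label{listed}
\text{a live vertex with a listed colour is itself listed.}
\end{equation}

Let $S'$ be the set of listed colours answered true so far in this stage. Let $f$ be the largest rank of a vertex with colour in $S'$, or $0$ if $S'$ is empty. We claim that
\begin{equation}\label{rank}
\text{every live vertex has rank at most }f+w(2w+1).
\end{equation}
A live vertex $v$ of positive rank was generated by an arrow $u\to v$ with $\chi(u)$ already live. If $u$ is unlisted, its rank is $0$. If $u$ is listed and $y_{\chi(u)}\in\rho$, then that answer was given in this stage, so the rank of $u$ is at most $f$. In the remaining case, $\chi(u)$ is the colour of a live vertex generated before $v$. By (\ref{listed}) this vertex is $u$, and we repeat the argument with $u$. The arrows met in this way are distinct. After at most $w$ of them we reach a vertex of rank at most $f$, which proves (\ref{rank}).

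When a listed colour $i$ is answered true, it is live although $y_i\notin\rho$. By (\ref{listed}), its listed vertex is live. By (\ref{rank}), each new element of $S'$ therefore raises $f$ by less than $d$, and so $f\le d|S'|$. As long as $|S'|<n_{r+1}$, the search for a new head succeeds at a rank no greater than
$$f+w(2w+1)+(2w+1)=f+d\le d\,n_{r+1}\le\ell.$$
So the walk can continue. Since the graph is finite and acyclic, $|S'|$ must reach $n_{r+1}$. We then put $S_{r+1}:=S'$ and end the stage. All heads now lie in rounds at most $r$, as required.

After stage $k+1$, the set $S_{k+2}$ contains one colour. Its variable was queried in each of the $k+1$ stages.
\end{proof}

\begin{theorem}[Bounded preconditions]\label{narrow}
Fix $k\ge1$. For every $w\ge1$, the formula $F=G_{k,w}^*$ has clauses of width at most seven and size $O(w^{4k+4})$. It satisfies the following, with implied constants depending on $k$.
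\begin{enumerate}
\item $F$ has a $(k+1)$-pass refutation with $O(w^{4k+4})$ nodes. Every read-$k$ refutation of $F$ has at least $(4/3)^w$ nodes.
\item Over $D_F$, the triple $\{\emptyset\}\pi_1\{g\}$ is valid, and $\{\emptyset\}\pi_{k+1}\{g\}$ has a derivation of length $O(w^{8k+8})$.
\item For every $k$-look plan $c$, every derivation of $\{\emptyset\}c\{g\}$ over $D_F$ has length at least $(4/3)^w$.
\end{enumerate}
\end{theorem}

\begin{proof}
$G_{k,w}$ has $O(V^2)=O(w^{4k+4})$ clauses. Each has at most four literals and touches at most three blocks, which gives the size and width of $F$. The upper bounds follow from Lemmas \ref{Gup}, \ref{lift}(a) and \ref{up}(b). The lower bounds follow from Lemmas \ref{Glow}, \ref{lift}(b) and \ref{down}.
\end{proof}

\section{Conclusions}

For every $k$, one further scan can reduce the length of a derivation in $\PR_D$ from exponential to polynomial, although it leaves the transition function of the plan unchanged. An off-line planner that limits repeated sensing on each branch, by any fixed bound, can therefore lose all short proofs of a goal. The same holds in the Knows-Whether system of \cite{zs}, whose additional rules take no part in deriving triples $\{X\}c\{Y\}$.

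The closest hierarchy theorem we know is Thathachar's \cite{th}, for the syntactic read-$k$ branching programs of \cite{brs}. It separates $k$ from $k+1$ by the bound $\exp(\Omega(n^{1/(k+1)}2^{-2k}k^{-4}))$. That result concerns Boolean functions and programs whose states need not be cubes, so its small programs do not supply refutations. Our lower bounds use the cubes, and say nothing about general branching programs. Our formulas are variants of the familiar principle that a path in a finite acyclic graph must end. Reusing variables at different depths of such a formula is in the spirit of Razborov's hardness condensation \cite{ra}. In the other direction, Buss and Yolcu \cite{by} show that repeated resolutions can be avoided by adding equivalent copies of the variables to the formula. Here that would mean adding fluents and sensors to the domain.

Two questions remain open. First, can bounded clause width be combined with a size polynomial in both $k$ and $w$? Second, does the hierarchy persist if sensing is counted only along executions? For plans without case statements, including all the plans $\pi_k$, the two counts agree. For general plans, our lower bounds also constrain branches that no execution follows.

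\end{document}
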